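\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Fq}{\mathbb{F}_q}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\test}{\mathsf{T}}
\newcommand{\LPN}{\mathrm{LPN}(\chi)}
\newcommand{\Ceff}{\overline{C}_{\mathrm{eff}}}
\DeclareMathOperator{\diag}{diag}

\title{The Complexity of Communication over Finite-Field\\ Matrix Channels with Low-Weight Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies error control for network coding when error packets of low weight are more likely than others. In the model, $n$ packets are transmitted, and $t\approx\tau n\le n$ error packets reach the receiver through an unknown, uniformly random full-rank matrix. The error symbols are independent, with a fixed nonuniform law $\chi$ of full support on a fixed finite field. With polynomially long packets, the normalized capacity is $1-\tau h$, where $h<1$ is the entropy of $\chi$, whereas error trapping attains $1-\tau$. Silva, Kschischang and K\"otter asked how such a gap can be closed with low complexity. The question is shown to be equivalent to learning parity with noise (LPN) for the same law $\chi$. If this problem has a polynomial-time algorithm, then polynomial-time one-shot codes approach capacity. If it has none, then no polynomial-time scheme exceeds the rate $1-\tau$, even with multiple channel uses, feedback and shared randomness. The equivalence extends to subexponential running times. Without any assumption, it gives capacity-approaching codes of complexity polynomial in the packet length $m$, for $n$ up to a small multiple of $m$ and $t$ up to a small multiple of $\log m\log\log m$. The main tool is a reduction from blind source separation over a finite field to LPN.
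\end{abstract}

\begin{IEEEkeywords}
Computational complexity, error trapping, learning parity with noise, matrix channels, network coding, source separation.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

A network that performs random linear coding \cite{Ho} mixes errors in the same way as it mixes data. Seen from its endpoints, it acts as the channel
\begin{equation}\label{eq:channel}
  Y = AX + DZ
\end{equation}
over a finite field $\Fq$. The $n$ rows of $X$ are the transmitted packets, of $m$ symbols each, and the $t$ rows of $Z$ are the error packets. The transfer matrices $A$ and $D$ record what the network does to each.

Following Montanari and Urbanke \cite{MU}, Silva, Kschischang and K\"otter \cite{SKK} studied (\ref{eq:channel}) when $Z$ is a uniformly random full-rank matrix. For long packets, each error packet then costs one packet of data, and a scheme based on \emph{error trapping} attains the resulting normalized rate $1-t/n$ by Gaussian elimination. Blackburn and Claridge \cite{BC1,BC2} extended the capacity results to errors of random rank and to short packets.

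An error packet caused by a noisy link is far from uniform, since most of its symbols are zero. If each symbol has entropy $h<1$, then one should pay only $h$ packets of data for it. This may be a large saving: when $t=n$, error trapping conveys nothing, however weak the noise is. How to approach capacity with low complexity under low-weight errors, and whether one-shot codes remain useful, was left as an open problem in \cite[Secs.~VI-C and VII]{SKK}. The related model of worst-case symbol errors was studied by Wang, Jaggi and Li \cite{WJL,WJ}. Their efficient codes attain a rate of Zyablov type, which is below their upper bounds.

We settle the complexity of this problem for independent, identically distributed error symbols, by identifying it with the complexity of a central problem of learning theory and cryptography. In \emph{learning parity with noise} \cite{BFKL,BKW}, denoted $\LPN$, one must find a vector from random linear equations whose right-hand sides are perturbed by noise of law $\chi$. Fix the field, a nonuniform symbol law $\chi$ of full support, and $\tau\approx t/n\in(0,1]$. Let $D$ be uniform among full-rank matrices and unknown, and allow packets of length polynomial in $n$. We prove the following.
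\begin{itemize}
  \item If $\LPN$ can be solved in polynomial time, then polynomial-time one-shot codes approach the capacity $1-\tau h$. The codes work for every fixed pair of full-rank transfer matrices.
  \item If it cannot, then the largest rate achievable in polynomial time is exactly $1-\tau$. Together, the two statements give an unconditional all-or-nothing law: an efficient scheme that conveys one symbol more than $n-t$ packets can be turned into efficient codes that approach capacity.
  \item The reductions in both directions change the dimension by only a constant factor. Without any assumption, capacity can therefore be approached with packet length $O(n)+2^{O(t/\log t)}$ and complexity polynomial in that length. Conversely, gaining one symbol at cost $2^{o(t/\log t)}$ would improve on the algorithm of Blum, Kalai and Wasserman \cite{BKW}.
\end{itemize}

It is known that computational limits can lower the capacity of a channel whose noise is built from a cryptographic primitive \cite{Yasunaga}; see \cite{Meyer} for a quantum analogue. The channel considered here was proposed as a model of a communication system, and the hardness assumption that we find is necessary as well as sufficient for a gap.

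The direction that needs the main new idea is the construction of codes from an LPN algorithm. Our receiver identifies the columns of $D$ from samples $Dz$. This is \emph{blind source separation}, or independent component analysis, over a finite field, a problem introduced by Yeredor. The general exact algorithms in \cite{Yeredor,PRF} take time exponential in $t$. An LPN algorithm does not apply directly. It is only guaranteed to find one biased linear form in a vector that is otherwise uniform, whereas $Dz$ has a whole basis of biased forms. The reduction of Feldman \emph{et al.} \cite{FGKP} from agnostic learning of parities does deal with several biased forms, but it requires uniformly distributed examples and changes the noise rate. We instead turn the algorithm into a statistical test, and we hide the unknown sources among additional sources of our own. The test cannot tell the two kinds apart. If it is sensitive to one of our sources, then it is equally sensitive to every unknown one, and Fourier analysis recovers them all.

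The limits of these results should be kept in mind. The field and the law $\chi$ are fixed, and $\chi$ is known and common to all error packets. The results concern the growth of complexity with the number of error packets, and we make no attempt to obtain polynomials of small degree.

Section~\ref{sec:model} defines the model and states the main theorems. Section~\ref{sec:converse} proves the converse. Section~\ref{sec:separation} reduces source separation to LPN, and Section~\ref{sec:coding} builds codes on this reduction and completes the proofs. Section~\ref{sec:extensions} treats several variations of the model, and Section~\ref{sec:conclusion} lists open problems.

As in \cite{SKK}, the set of full-rank $n\times m$ matrices over $\Fq$ is denoted by $\calT_{n\times m}$. We write $Z\sim\chi^{t\times m}$ when the entries of $Z$ are independent with law $\chi$. Entropies and rates are in $q$-ary units, and the distance between two laws is their total variation distance. Algorithms are randomized and may draw uniform integers from any given range. Their time bounds hold on all inputs, and an algorithm that uses samples first computes how many it needs. Implicit constants may depend on $q$, on $\chi$, and on the gap $\epsilon$ to capacity where there is one.

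\section{Matrix Channels with Low-Weight Errors}
\label{sec:model}

Fix a law $\chi$ on $\Fq$ whose probabilities are rational, positive and not all equal. Examples are $q$-ary symmetric symbol errors and, when $q$ is a power of $2$, independent bit errors. Let $h$ be the entropy of $\chi$, let $\Delta$ be its distance from the uniform law, and put
\begin{equation}\nonumber
  \rho = q\min_y \chi(y), \qquad \beta=\max_y\chi(y).
\end{equation}
All four numbers lie in $(0,1)$. There is a law $\chi'$ such that
\begin{equation}\label{eq:mixture}
  \chi(y) = \rho/q + (1-\rho)\chi'(y).
\end{equation}
Thus an error symbol can be generated by declaring it \emph{free} with probability $\rho$, and then drawing it uniformly if it is free and from $\chi'$ otherwise.

We consider (\ref{eq:channel}) with $1\le t\le n$, with $Z\sim\chi^{t\times m}$, and with $D$ uniform on $\calT_{n\times t}$. In the \emph{additive matrix channel} (AMC), $A=I$. In the \emph{additive-multiplicative matrix channel} (AMMC), $A$ is uniform on $\calT_{n\times n}$. The three matrices are independent, are drawn afresh in each channel use, and are not revealed to either end.

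A \emph{scheme} specifies, for each $t$, integers $n,m,\ell,\kappa$, together with an encoder and a decoder that convey a uniform message in $\Fq^\kappa$ in $\ell$ channel uses. Shared randomness and noiseless feedback are allowed. The \emph{normalized rate} is $\kappa/(\ell nm)$. The \emph{cost} is the total time needed to compute the parameters from $t$ and to run the encoder and the decoder; it is taken to be at least $\ell nm+\kappa$. A scheme is \emph{efficient} if its cost is polynomial in $t$. A \emph{one-shot code} has $\ell=1$ and uses neither shared randomness nor feedback. We say that a scheme \emph{gains a symbol} if, for all large $t$, it has
\begin{equation}\nonumber
  \kappa \ge \ell(n-t)m+1
\end{equation}
and decodes correctly with probability at least $2/3$.

For rational $\tau\in(0,1]$, let $\Ceff(\tau)$ be the supremum of the lower limits of the normalized rates of efficient schemes that have $n=\lfloor t/\tau\rfloor$ and vanishing error probability. Define $\overline{C}(\tau)$ in the same way, with $m$ and $\ell$ still polynomially bounded but with no limit on computation.

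Two computational problems will appear. In each, an algorithm must succeed with probability at least $2/3$ for every value of the unknown.
\begin{itemize}
  \item \emph{$\LPN$ in dimension $k$.} Find a row vector $s\in\Fq^k$ from independent samples $(a,\,sa+e)$, where $a\in\Fq^k$ is a uniform column vector and $e\sim\chi$ is independent of $a$.
  \item \emph{Separation in dimension $t$.} Given independent samples $Bz$, where $B\in\calT_{t\times t}$ is unknown and $z\sim\chi^{t\times 1}$, find a \emph{separating matrix}, that is, a matrix $P\in\calT_{t\times t}$ with $PBz\sim\chi^{t\times1}$.
\end{itemize}

\begin{theorem}\label{thm:main}
Fix a rational $\tau\in(0,1]$, let $n=\lfloor t/\tau\rfloor$, and consider either the AMC or the AMMC with error law $\chi$. Then $\overline{C}(\tau)=1-\tau h$, and the following statements are equivalent.
\begin{enumerate}
  \item[(a)] $\LPN$ can be solved in polynomial time.
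  \item[(b)] Separation can be solved in polynomial time.
  \item[(c)] For every $\epsilon>0$, there are efficient one-shot codes with vanishing error probability and with normalized rate at least $1-\tau h-\epsilon$ for all large $t$.
  \item[(d)] Some efficient scheme gains a symbol.
\end{enumerate}
Moreover,
\begin{equation}\label{eq:dichotomy}
  \Ceff(\tau)=\begin{cases} 1-\tau h & \text{if these statements hold}\\ 1-\tau & \text{otherwise.}\end{cases}
\end{equation}
\end{theorem}

The equivalence has a quantitative form. Call $L$ a \emph{subexponential bound} if it is nondecreasing and $k\le L(k)\le 2^{o(k)}$.

\begin{theorem}\label{thm:quantitative}
There is an integer $c$, depending only on $\chi$, such that the following holds for every subexponential bound $L$.
\begin{enumerate}
  \item Suppose that $\LPN$ can be solved in time $L(k)$. For every $\epsilon>0$, there is a constant $c_\epsilon$ such that, whenever $1\le t\le n$ and $m\ge c_\epsilon(n+L(ct)^c)$, there is a one-shot code of normalized rate at least $1-(t/n)h-\epsilon$. The code is constructed, encoded and decoded in time polynomial in $m$. Its error probability is $O(1/m)$ for every message, every $A\in\calT_{n\times n}$ and every $D\in\calT_{n\times t}$.
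  \item Suppose that a scheme of cost at most $L(t)$, with any choice of $n\ge t$, gains a symbol on the AMC or the AMMC. Then $\LPN$ can be solved in time $O(L(ck)^c)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:threshold}
Separation can be solved in time $2^{O(t/\log t)}$. For every $\epsilon>0$, there is a $\delta>0$ such that codes as in Theorem~\ref{thm:quantitative} exist for all large $m$ and all $t\le n$ with
\begin{equation}\nonumber
  n\le\delta m, \qquad t\le \delta\log m\log\log m.
\end{equation}
On the other hand, a scheme of cost $2^{o(t/\log t)}$ that gains a symbol yields an algorithm for $\LPN$ with running time $2^{o(k/\log k)}$.
\end{corollary}

Thus, if $\LPN$ cannot be solved in time $2^{o(k/\log k)}$, then $\log m\log\log m$ is the order of the largest number of error packets whose low weight can be exploited in time polynomial in $m$.

\section{The Converse}
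\label{sec:converse}

Consider two oracles that accept a query $X\in\Fq^{t\times m}$. The \emph{real} oracle returns $S(X+Z)$, with a fresh uniform $S\in\calT_{t\times t}$ and a fresh $Z\sim\chi^{t\times m}$. The \emph{ideal} oracle returns a fresh uniform matrix in $\Fq^{t\times m}$.

\begin{proposition}\label{prop:oracle}
Let $L$ be a subexponential bound and let $\gamma>0$ be a constant. Suppose that an algorithm, given $t$, computes $m$ and $\ell$, makes $\ell$ adaptive queries, and runs in time at most $L(t)$. Suppose also that, for all large $t$, its acceptance probabilities with the two oracles differ by at least $\gamma$. Then $\LPN$ can be solved in time polynomial in $L(\lceil 4k/\rho\rceil+1)$.
\end{proposition}

It is standard that LPN allows low-weight vectors to be hidden, one at a time, in a space that also has many uniform generators \cite{Alekhnovich,DNV}. Here there are no uniform generators, and the free entries of the other rows must take their place. To embed the LPN samples in these entries, we choose a random support and solve a linear system on it. This device comes from the reduction of Jain, Lin and Saha for sparse noisy equations \cite{JLS}; see also \cite{BBTV}.

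\begin{IEEEproof}
We may assume that $k$ is large, since bounded dimensions can be handled by exhaustive search. Put $t=\lceil 4k/\rho\rceil+1$. For $1\le g\le\ell$ and $0\le i\le t$, define experiment $(g,i)$ as follows. Queries before the $g$th go to the ideal oracle, and queries after it go to the real oracle. The $g$th query $X$ is answered by $SM$, where the first $i$ rows of $M$ are uniform and its other rows are those of $X+Z$. Experiment $(1,0)$ is the real one, experiment $(\ell,t)$ is the ideal one, and experiments $(g,t)$ and $(g+1,0)$ have the same law.

We are given $m$ pairs $(a_j,b_j)$, which are either LPN samples or uniform and independent. Choose $(g,i)$ uniformly with $i\ge1$, and run the algorithm, simulating the answers to all queries other than the $g$th. To answer the $g$th query $X$, we first construct the matrix $M'$ formed by the rows of $M$ other than row $i$. Draw a uniform $\Gamma\in\Fq^{k\times(t-1)}$, and generate each column $M'_j$ in three steps.
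\begin{enumerate}
  \item Declare its first $i-1$ entries free, and declare each other entry free with probability $\rho$. Let $J_j$ be the set of free positions. Abort if the columns of $\Gamma$ indexed by $J_j$ have rank less than $k$.
  \item Set each entry that is not free to the corresponding entry of $X$ plus a symbol drawn from $\chi'$.
  \item Choose the free entries uniformly subject to $\Gamma M'_j=a_j$.
\end{enumerate}
Let row $i$ of $M$ be row $i$ of $X$ plus $(b_1,\ldots,b_m)$, and return $SM$.

Each $|J_j|$ dominates a binomial variable of mean at least $4k$, so it is below $2k$ with probability at most $e^{-k/2}$. A uniform $k\times 2k$ matrix is rank deficient with probability at most $q^{-k}$. Hence we abort with probability at most $2me^{-k/2}$.

Fix $\Gamma$ and sets $J_j$ for which we do not abort. A uniform preimage of a uniform vector under a surjective affine map is uniform. Therefore the free entries are uniform and independent of the other entries. By (\ref{eq:mixture}), the matrix $M'$ has exactly the law that it has in experiments $(g,i-1)$ and $(g,i)$, conditioned on the sets $J_j$.

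If the $b_j$ are uniform, then row $i$ is uniform and independent of $M'$, and we obtain experiment $(g,i)$. If $b_j=sa_j+e_j$, then
\begin{equation}\nonumber
  (b_1,\ldots,b_m)=(s\Gamma)M'+(e_1,\ldots,e_m)
\end{equation}
where the $e_j$ are independent of $M'$. The term $(s\Gamma)M'$ is removed by an invertible row operation on $M$. This does not affect the law of $SM$, because $S$ is uniform and independent of everything else. We thus obtain experiment $(g,i-1)$, whatever $s$ is.

The average over $(g,i)$ telescopes. Since $m,\ell,t\le 2^{o(k)}$, we have a test whose acceptance probabilities on LPN samples and on uniform pairs differ, for every $s$, by at least
\begin{equation}\nonumber
  \frac{\gamma}{\ell t}-4me^{-k/2}\ge \delta, \qquad \text{where } \delta=\frac{\gamma}{2\ell t}.
\end{equation}

We finish with the usual reduction from search to decision \cite{BFKL,Regev}. To check whether a coordinate $s_d$ equals $y$, add a fresh uniform $\sigma\in\Fq$ to the $d$th coordinate of each $a_j$, and add $\sigma y$ to $b_j$. If $y=s_d$, the law of the samples is unchanged. Otherwise the pairs become uniform. Estimate the acceptance probability of the test to within $\delta/5$, for every $(d,y)$ and for uniform pairs. For each $d$, the value $y=s_d$ is the one whose estimate is farthest from the estimate for uniform pairs. A number of trials polynomial in $k/\delta$ makes all estimates accurate with probability at least $2/3$.
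\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:quantitative}, part 2]
Run the scheme on a uniform message, and accept if decoding is correct. Simulate each channel use by drawing $A$ and $D$, querying the oracle at $0$ to obtain $W$, and delivering $AX+DW$. With the real oracle, $DW=(DS)Z$, and $DS$ is uniform on $\calT_{n\times t}$ and independent of $(A,Z)$. The simulation is then exact, so we accept with probability at least $2/3$.

With the ideal oracle, the output is uniform on the coset of $AX$ modulo the subspace $D\,\Fq^{t\times m}$. There are $q^{(n-t)m}$ such cosets. We may equally generate the output by adding $DW$ to a canonical representative of the coset. Having done so, fix all randomness other than the message. Everything that the receiver sees is now a function of the $\ell$ cosets, so at most $q^{\ell(n-t)m}$ messages are decoded correctly. We accept with probability at most $q^{\ell(n-t)m-\kappa}\le1/2$.

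The simulation takes time polynomial in $L(t)$, so Proposition~\ref{prop:oracle} applies with $\gamma=1/6$.
\end{IEEEproof}

\section{The Separation Problem}
\label{sec:separation}

The goal of this section is the following reduction, in which the noise law is unchanged and the mixing matrix is arbitrary.

\begin{theorem}\label{thm:separation}
If $\LPN$ can be solved in time $L(k)$, where $L$ is a subexponential bound, then separation can be solved in time polynomial in $L(\lceil 2t/\rho\rceil)$.
\end{theorem}

Let $w_1,\ldots,w_t$ be the rows of $B^{-1}$, so that $w_iBz=z_i$. These are the linear forms that we wish to find. The proof rests on four lemmas.

\subsection{From an Algorithm to a Test}

The \emph{advantage} of a test $\test$ on $K\times N$ matrices is
\begin{equation}\nonumber
  \bigl|\Pr[\test \text{ accepts } SZ]-\Pr[\test \text{ accepts } U]\bigr|
\end{equation}
where $S\in\calT_{K\times K}$ and $U\in\Fq^{K\times N}$ are uniform and $Z\sim\chi^{K\times N}$.

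An LPN algorithm either continues to work when the vectors $a$ are not uniform, or detects by its failure that they are not. This alternative is used for a different purpose in \cite{AGNTV}. In our setting, both outcomes give a test of the same kind.

\begin{lemma}\label{lem:test}
Suppose that $\LPN$ can be solved in time $L(k)$. For each $k$, one can construct a test on $k\times N$ matrices and a test on $(k+1)\times N$ matrices, with $N\le L(k)+O(1)$, at least one of which has advantage at least $1/(4q)$. Both run in time polynomial in $L(k)$.
\end{lemma}
\begin{IEEEproof}
Choose a constant $N_0$ such that the empirical law of $N_0$ independent copies of any variable in $\Fq$ is at distance less than $\Delta/2$ from the true law, except with probability $1/(20q)$. Let $N$ exceed the number of samples used by the algorithm by $N_0$.

The test $\test_{k+1}$ reads the columns of its input as pairs $(a_j,b_j)$ and runs the algorithm on the first $N-N_0$ of them. Let $\hat s$ be the result, taken to be $0$ if no vector is returned. The test accepts if the empirical law of $b_j-\hat sa_j$ on the last $N_0$ columns is at distance more than $\Delta/2$ from uniform. It accepts a uniform matrix with probability $p_0\le1/(20q)$.

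Let $p_1$ be the probability that it accepts
\begin{equation}\nonumber
  S\mat{U\\ z}, \qquad U\in\Fq^{k\times N} \text{ uniform},\quad z\sim\chi^{1\times N}.
\end{equation}
Given $S$, the columns of this matrix are independent, and each equals $x$ with probability $q^{-k}\chi(wx)$, where $w$ is the last row of $S^{-1}$. With probability $q^k/(q^{k+1}-1)\ge 1/q$, this row has the form $(-s,1)$. The columns are then exactly LPN samples with secret $s$. Hence $p_1\ge 2/(3q)-1/(20q)$, and $p_1-p_0\ge1/(2q)$.

The test $\test_k$, on input $M$, draws $S$ and $z$ and applies $\test_{k+1}$ to the same matrix with $M$ in place of $U$. It accepts a uniform input with probability $p_1$. Let $p_2$ be the probability that $\test_{k+1}$ accepts $SZ$, for $Z\sim\chi^{(k+1)\times N}$. Since $S\diag(S',1)$ is uniform for every $S'\in\calT_{k\times k}$, the test $\test_k$ accepts $S'Z'$, for $Z'\sim\chi^{k\times N}$, with the same probability $p_2$. The two advantages are therefore $|p_2-p_0|$ and $|p_2-p_1|$, and their sum is at least $1/(2q)$.
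\end{IEEEproof}

\subsection{From a Test to the Unknown Forms}

Let $\test$ be a test on $K\times N$ matrices, with $K\ge t$. For $1\le j\le N$, $t\le r\le K$ and a column vector $v\in\Fq^t$, generate a $K\times N$ matrix $M$ as follows.
\begin{itemize}
  \item Each column before the $j$th consists of a fresh sample $Bz$, followed by $K-t$ symbols drawn from $\chi$.
  \item Column $j$ consists of $v$, followed by $r-t$ uniform symbols and $K-r$ symbols drawn from $\chi'$.
  \item Each column after the $j$th is uniform.
\end{itemize}
Let $F_{j,r}(v)$ be the probability that $\test$ accepts $SM$, for a fresh uniform $S\in\calT_{K\times K}$. Using fewer than $N$ samples, and without knowing $B$, we can generate a bit of mean $F_{j,r}(v)$ for any $v$ of our choice.

Fix a nontrivial additive character $\psi$ of $\Fq$. For a function $F$ on $\Fq^t$ and a row vector $u$, let $\widehat F(u)=\E_v[F(v)\overline{\psi(uv)}]$, with $v$ uniform. The next lemma is the central step. It shows that a single one of the functions $F_{j,r}$ is correlated with all the unknown forms at once.

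\begin{lemma}\label{lem:correlation}
Suppose that $\test$ has advantage at least $\gamma$, that $K\ge2t/\rho$, and that $e^{-\rho K/8}\le\gamma/(2N)$. Then there is a pair $(j,r)$ such that, for every $i\in\{1,\ldots,t\}$, some nonzero $\sigma\in\Fq$ satisfies
\begin{equation}\nonumber
  \bigl|\widehat F_{j,r}(\sigma w_i)\bigr|\ge\frac{\gamma}{2qNK}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $f(M)$ be the probability that $\test$ accepts $SM$. This function is invariant under invertible row operations on $M$. For $0\le r\le K$, let $\alpha(j,r)$ be the mean of $f$ on a matrix with independent entries, distributed as follows. The columns before the $j$th have entries of law $\chi$, the columns after it are uniform, and column $j$ has $r$ uniform entries and $K-r$ entries of law $\chi'$. The positions of these $r$ entries do not matter, because permuting the rows changes neither $f$ nor the law of the other columns.

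Let $\pi_j$ be the mean of $f$ when the first $j$ columns have entries of law $\chi$ and the others are uniform. By assumption, $|\pi_N-\pi_0|\ge\gamma$. By (\ref{eq:mixture}),
\begin{equation}\nonumber
  \pi_{j-1}=\alpha(j,K), \qquad \pi_j=\E\,\alpha(j,R)
\end{equation}
where $R$ is binomial with parameters $K$ and $\rho$. Hence $\E|\alpha(j,R)-\alpha(j,K)|\ge\gamma/N$ for some $j$. The Chernoff bound gives $\Pr[R<t]\le e^{-\rho K/8}\le\gamma/(2N)$. Consequently, $|\alpha(j,r_0)-\alpha(j,K)|\ge\gamma/(2N)$ for some $r_0\ge t$, and there is an $r$ with $t<r\le K$ such that
\begin{equation}\label{eq:step}
  |\alpha(j,r)-\alpha(j,r-1)|\ge\frac{\gamma}{2NK}.
\end{equation}

Now consider the matrix $M$ that defines $F_{j,r}(v)$. Multiplying it on the left by $\diag(B^{-1},I)$ leaves $f(M)$ unchanged. After this multiplication, the columns before the $j$th have independent entries of law $\chi$, the columns after it are still uniform, and column $j$ begins with $w_1v,\ldots,w_tv$.

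Fix $i$, and let $\varphi(y)$ be the mean of $F_{j,r}(v)$ over the vectors $v$ with $w_iv=y$. For a uniform such $v$, the other $t-1$ values $w_{i'}v$ are uniform and independent. Thus column $j$ has one entry equal to $y$, together with $r-1$ uniform entries and $K-r$ entries of law $\chi'$. It follows that
\begin{equation}\nonumber
  \frac1q\sum_y\varphi(y)=\alpha(j,r), \qquad \sum_y\chi'(y)\varphi(y)=\alpha(j,r-1).
\end{equation}
The Fourier expansion of $\varphi$ is $\varphi(y)=\sum_{\sigma\in\Fq}\widehat F_{j,r}(\sigma w_i)\psi(\sigma y)$, and its constant term is $\alpha(j,r)$. Therefore
\begin{equation}\nonumber
  |\alpha(j,r-1)-\alpha(j,r)|\le\sum_{\sigma\ne0}\bigl|\widehat F_{j,r}(\sigma w_i)\bigr|
\end{equation}
and the result follows from (\ref{eq:step}).
\end{IEEEproof}

The $K-t$ additional sources are needed because the step (\ref{eq:step}) may occur at an $r$ far below $K$. We cannot place symbols of law $\chi'$ in the unknown coordinates without knowing $B$, but we can place them in our own.

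Large Fourier coefficients are found by the algorithm of Goldreich and Levin \cite{GL}, in the form given by Kushilevitz and Mansour \cite{KM}. Its use for passing from decision to search goes back to Impagliazzo and Naor \cite{IN}. A distinguisher is also used to probe a hidden short basis, by a different method, in the work of Pellet-Mary and Stehl\'e on the NTRU problem \cite{PS}.

\begin{lemma}[\cite{GL,KM}]\label{lem:GL}
Let $F\colon\Fq^t\to[0,1]$, and suppose that we can request independent bits of mean $F(v)$ for any $v$. With time and number of requests polynomial in $t/\xi$, one can compute a list that, with probability at least $5/6$, contains every $u$ with $|\widehat F(u)|\ge\xi$.
\end{lemma}
\begin{IEEEproof}
Define the weight of a prefix $p\in\Fq^i$ as the sum of $|\widehat F(u)|^2$ over the vectors $u$ that begin with $p$. By orthogonality of characters, it equals
\begin{equation}\nonumber
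  \E\bigl[F(x,y)F(x',y)\overline{\psi(p(x-x'))}\bigr]
\end{equation}
for independent uniform $x,x'\in\Fq^i$ and $y\in\Fq^{t-i}$. It can thus be estimated to within $\xi^2/4$ by sampling. Extend prefixes one coordinate at a time, keeping those whose estimated weight is at least $\xi^2/2$. The weights at each length sum to at most $1$. As long as the estimates are accurate, at most $4/\xi^2$ prefixes are kept at each length, and all prefixes of the desired vectors are among them. We stop if more are kept. Only $O(t/\xi^2)$ estimates are needed, so polynomially many requests make them all accurate with probability at least $5/6$.
\end{IEEEproof}

\subsection{Selecting a Separating Matrix}

Call a list of row vectors \emph{complete} if it contains a nonzero multiple of each $w_i$. Spurious entries can be discarded because a mixture of sources is closer to uniform than a single source. The same principle underlies Yeredor's algorithm \cite{Yeredor}.

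\begin{lemma}\label{lem:filter}
Given a complete list and $O(t+\log(1/\eta))$ fresh samples, one can find a separating matrix with probability at least $1-\eta$, in time polynomial in the size of this input. Conversely, the rows of any separating matrix form a complete list.
\end{lemma}
\begin{IEEEproof}
Let $d(V)$ be the distance of the law of $V$ from uniform. Adding an independent variable does not increase $d$. By (\ref{eq:mixture}), adding an independent term $\sigma z_i$ with $\sigma\ne0$ multiplies $d$ by at most $1-\rho$. If $uB$ has at least two nonzero entries, it follows that $d(uBz)\le(1-\rho)\Delta$, so the law of $uBz$ is at distance at least $\rho\Delta$ from $\chi$. If $uB$ has at most one nonzero entry, then $uBz$ has one of $q$ fixed laws.

Hence there is a constant $\Delta'>0$ such that, for every $u$, the law of $uBz$ either equals $\chi$ or is at distance at least $\Delta'$ from it. In the first case, $u$ is a nonzero multiple of some $w_i$. Since a separating matrix is invertible, this proves the second assertion.

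For the first, close the list under scalar multiplication, so that it contains every $w_i$. It has at most $q^t$ distinct entries. By Hoeffding's inequality and the union bound, the stated number of samples suffices to select exactly those entries for which $uBz\sim\chi$. Keep one selected vector from each of the $t$ lines on which they lie. These vectors are the rows of a separating matrix.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:separation}]
Apply Lemma~\ref{lem:test} with $k=\lceil2t/\rho\rceil$, and put $\gamma=1/(4q)$. Since $N\le2^{o(k)}$, one of the two tests satisfies the hypotheses of Lemma~\ref{lem:correlation} for all large $t$. For both tests and for all pairs $(j,r)$, apply Lemma~\ref{lem:GL} to $F_{j,r}$ with $\xi=\gamma/(2qNK)$. The union of the resulting lists is complete with probability at least $5/6$. Now apply Lemma~\ref{lem:filter} with $\eta=1/6$. Every step takes time polynomial in $L(k)$. For the finitely many remaining values of $t$, use all of $\Fq^t$ as the list.
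\end{IEEEproof}

\section{Achieving Capacity}
\label{sec:coding}

\subsection{A Coding Scheme}

Our codes combine an error trap and pilot symbols, as in \cite{SKK}, with two standard components. The first is a maximum-rank-distance (MRD) code \cite{Gabidulin}. For $r\ge n\ge t$, this is a linear space $\calM\subseteq\Fq^{n\times r}$ of dimension $(n-t)r$ whose nonzero elements have rank greater than $t$. A basis can be computed in polynomial time, using \cite{Shoup} to construct the extension field. We need only the following erasure property, which holds because $Q\Sigma=0$ forces $\Sigma$ to have rank at most $t$:
\begin{equation}\label{eq:erasure}
  \text{if } Q\in\calT_{(n-t)\times n}, \text{ then } \Sigma\mapsto Q\Sigma \text{ is injective on } \calM.
\end{equation}
When $t=n$, we have $\calM=\{0\}$. The second component is a linear code for a single packet.

\begin{lemma}\label{lem:row}
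Fix a rational $\theta\in(h,1)$. For all large $N$, one can construct in polynomial time a matrix $H_N\in\calT_{\lceil\theta N\rceil\times N}$ such that $z\sim\chi^{1\times N}$ can be recovered from $zH_N^T$ in polynomial time, except with probability $N^{-2}$.
\end{lemma}
\begin{IEEEproof}
Choose rationals $\theta_1,\theta_2$ with $h<\theta_1<\theta_2<\theta$, and consider blocks of length $b$. A block lies in a typical set of size at most $q^{\theta_1b}$, except with probability $2^{-\Omega(b)}$. A uniform Toeplitz matrix with $\lceil\theta_2b\rceil$ rows maps each nonzero vector to a uniform one. For some such matrix, therefore, choosing the most probable block with the given syndrome fails with probability $2^{-\Omega(b)}$. Take $b=\Theta(\log N)$ so that this is at most $N^{-3}$. Both the search for the best Toeplitz matrix and exhaustive decoding take time $q^{O(b)}$.

Apply this matrix to each block of $z$, and copy the fewer than $b$ remaining symbols. For large $N$, the resulting parity checks span a space of dimension at most $\lceil\theta N\rceil$. Let the rows of $H_N$ be a basis of a space of exactly that dimension that contains them.
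\end{IEEEproof}

\begin{proposition}\label{prop:code}
For every $\epsilon>0$, there is a constant $c_\epsilon$ with the following property. Suppose that separation in dimension $t$ can be solved with $N_s$ samples in time $T_s$, that $n\ge t$, and that $m\ge c_\epsilon(n+N_s^2)$. Then there is a one-shot code of normalized rate at least $1-(t/n)h-\epsilon$, which is constructed, encoded and decoded in time polynomial in $m$ and $T_s$. Its error probability is $O(1/m)$ for every message, every $A\in\calT_{n\times n}$ and every $D\in\calT_{n\times t}$.
\end{proposition}
\begin{IEEEproof}
We may assume that $\epsilon<1-h$ is rational. Choose a rational $\theta\in(h,h+\epsilon/4)$, and put
\begin{equation}\nonumber
  m_1=\lfloor\epsilon m/4\rfloor,\qquad m_2=m-2m_1,\qquad r=\lceil\theta m_2\rceil.
\end{equation}
If $c_\epsilon$ is large, then $r\ge n$, and there is a matrix $G\in\calT_{n\times m_1}$ of rank $n$ with $GH_{m_1}^T=0$. Let $\calM\subseteq\Fq^{n\times r}$ be an MRD code as above. The codewords are
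\begin{equation}\nonumber
  X=\mat{0_{n\times m_1} & G & V}, \qquad V\in\Fq^{n\times m_2},\quad VH_{m_2}^T\in\calM.
\end{equation}
The admissible matrices $V$ form a linear space of dimension $n(m_2-r)+(n-t)r=nm_2-tr$. The normalized rate is therefore at least
\begin{equation}\nonumber
  \Bigl(1-\frac\epsilon2\Bigr)\Bigl(1-\frac tn\theta\Bigr)-\frac1m\ge1-\frac tnh-\epsilon.
\end{equation}
Partition $Y=\mat{Y_0&Y_1&Y_2}$ and $Z=\mat{Z_0&Z_1&Z_2}$ in the same way as $X$. Decoding has three steps.

\emph{Step 1: separating the errors.} We have $Y_0=DZ_0$. A fixed nontrivial combination of the rows of $Z_0$ vanishes with probability at most $\beta^{m_1}$. Thus $Y_0$ has the same column space as $D$, except with probability $q^t\beta^{m_1}$, which is $O(1/m)$ if $c_\epsilon$ is large. From the reduced echelon basis of this space, compute $P_1\in\calT_{n\times n}$ that maps it onto the first $t$ coordinates. Then
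\begin{equation}\nonumber
  P_1D=\mat{B\\0}
\end{equation}
for an unknown $B\in\calT_{t\times t}$ that depends only on $D$. The top $t$ rows of $P_1Y_0$ are $BZ_0$, and they supply $m_1$ samples for the separation problem.

Run the separation algorithm $O(\log m)$ times on disjoint sets of samples, pool the rows of its outputs, and apply Lemma~\ref{lem:filter} with $\eta=1/m$. This uses $O((N_s+1)\log m+t)$ samples, which is at most $m_1$ if $c_\epsilon$ is large. Except with probability $O(1/m)$, it yields a separating matrix $P_2$. Put $P=\diag(P_2,I)P_1$. Then
\begin{equation}\label{eq:separated}
  PY_1=PAG+\mat{Z_1'\\0}, \qquad PY_2=PAV+\mat{Z_2'\\0}
\end{equation}
where $Z_i'=P_2BZ_i$. Since $P_2$ is independent of $Z_1$ and $Z_2$, the matrices $Z_1'$ and $Z_2'$ have independent entries of law $\chi$.

\emph{Step 2: finding the transfer matrix.} The top $t$ rows of $PY_1H_{m_1}^T$ are $Z_1'H_{m_1}^T$. Recover $Z_1'$ row by row, using Lemma~\ref{lem:row}. This gives $PAG$, and hence $PA$, because $G$ has rank $n$.

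\emph{Step 3: recovering the data.} Let $\Sigma=VH_{m_2}^T\in\calM$, and let $Q$ consist of the last $n-t$ rows of $PA$. By (\ref{eq:separated}), the last $n-t$ rows of $PY_2H_{m_2}^T$ are $Q\Sigma$. By (\ref{eq:erasure}), we obtain $\Sigma$ by solving a linear system. The top $t$ rows of $PY_2H_{m_2}^T-PA\Sigma$ are $Z_2'H_{m_2}^T$. Recover $Z_2'$ row by row, and solve (\ref{eq:separated}) for $V$.

Steps 2 and 3 fail with probability at most $t/m_1^2+t/m_2^2=O(1/m)$.
\end{IEEEproof}

\subsection{Proofs of the Main Results}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:quantitative}, part 1]
By Theorem~\ref{thm:separation}, we may take $N_s$ and $T_s$ polynomial in $L(\lceil2t/\rho\rceil)$. For a large enough $c$, both $N_s^2$ and $T_s$ are $O(L(ct)^c)$. Now apply Proposition~\ref{prop:code}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Reveal $A$ and $D$ to the receiver. In each channel use, $Y$ has entropy at most $nm$, while its entropy given $X$, $A$, $D$, the message and the past is $tmh$. Each use therefore conveys at most $nm-tmh$ units of information about the message, with or without feedback. Fano's inequality gives $\overline C(\tau)\le1-\tau h$. With unlimited computation, Lemma~\ref{lem:filter} applied to all of $\Fq^t$ solves separation with $O(t)$ samples. Proposition~\ref{prop:code} then shows that $\overline C(\tau)=1-\tau h$.

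Statement (a) implies (b) by Theorem~\ref{thm:separation}, and (b) implies (c) by Proposition~\ref{prop:code}. Taking $\epsilon<\tau(1-h)$ shows that (c) implies (d). Finally, (d) implies (a) by part 2 of Theorem~\ref{thm:quantitative}.

If the statements hold, then $\Ceff(\tau)=\overline C(\tau)$ by (c). If they fail, then $\Ceff(\tau)\le1-\tau$, since a scheme with a higher limiting rate would satisfy (d). The rate $1-\tau$ is always attained by the scheme of \cite[Sec.~VI-E]{SKK}, as we now check. Send $X=\mat{0_{n\times n^2}&I&V}$, with $V$ in an MRD code of $n\times n^3$ matrices. As in Step 1, the zero columns reveal $P_1$ with probability tending to $1$. The last $n-t$ rows of $P_1Y$ are $\mat{0&Q&QV}$ for some $Q\in\calT_{(n-t)\times n}$, and they determine $V$ by (\ref{eq:erasure}). This proves (\ref{eq:dichotomy}).
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:threshold}]
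The algorithm of \cite{BKW} solves $\LPN$ in time $2^{O(k/\log k)}$. Since it is usually stated for $q=2$, we recall the argument. Split the coordinates into $g=\lfloor\frac12\log_2k\rfloor$ blocks of size at most $d=\lceil k/g\rceil$. To find one block of $s$, eliminate the other blocks in turn, by forming disjoint pairs of samples that agree on the block to be eliminated and subtracting within each pair. Each round discards at most $q^d$ samples and halves the rest.

The surviving samples $(a,b)$ are independent and have $a$ uniform on the remaining block. Their noise is independent of $a$ and is a signed sum of $2^{g-1}\le\sqrt k$ independent error symbols. As $\chi$ is not uniform, some nontrivial character $\psi'$ has $|\E\psi'(e)|=\mu>0$ for $e\sim\chi$. The mean of $\psi'(b-s'a)$ has modulus at least $\mu^{\sqrt k}$ when $s'$ is the correct value of the block, and it is zero for all other $s'$. Thus $2^{O(\sqrt k)}$ survivors suffice for an exhaustive search over $s'$, and the total time is $2^{O(k/\log k)}$.

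The first assertion now follows from Theorem~\ref{thm:separation}. For the second, apply part 1 of Theorem~\ref{thm:quantitative}, noting that $2^{O(t/\log t)}\le\sqrt m$ when $t\le\delta\log m\log\log m$, with $\delta$ small and $m$ large. The last assertion is part 2 of that theorem, with $L$ the running maximum of the cost.
\end{IEEEproof}

\section{Extensions}
\label{sec:extensions}

\subsection{Dependent Transfer Matrices}

Suppose that the errors occur before the packets are mixed, so that
\begin{equation}\label{eq:dependent}
  Y=A(X+EZ)
\end{equation}
where $A$ is uniform on $\calT_{n\times n}$ and $E$ consists of the first $t$ columns of the identity matrix. The transmitter now knows which packets will be corrupted. Nevertheless, Theorems~\ref{thm:main} and~\ref{thm:quantitative} hold for (\ref{eq:dependent}) as well.

The codes and the bound on $\overline C(\tau)$ need no change, since they apply to every pair $(A,D)$. For the converse, split $X$ into its first $t$ rows $X_1$ and its remaining rows $X_2$. Query the oracle at $X_1$ to obtain $W$, and deliver
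\begin{equation}\nonumber
  A\mat{W\\X_2}.
\end{equation}
With the real oracle this has the law (\ref{eq:dependent}), because $A\diag(S,I)$ is uniform. With the ideal oracle it depends on $X$ only through the $(n-t)m$ symbols of $X_2$, and the counting argument of Section~\ref{sec:converse} applies.

In particular, take $q=2$ and $t=n$. Then (\ref{eq:dependent}) consists of $n$ parallel binary symmetric channels followed by one relay that performs random invertible linear coding. It has $\overline C(1)=1-h$, but $\Ceff(1)=0$ unless $\LPN$ can be solved in polynomial time.

\subsection{The Infinite-Rank Channel}

So far, the scheme has been free to choose the packet length. The infinite-rank channel of \cite{SKK} prescribes instead that $m$ grow in proportion to $n$.

\begin{proposition}\label{prop:rank}
Fix rationals $\tau\in(0,1]$ and $\lambda\in(0,1/2]$, and let $n=\lfloor t/\tau\rfloor$ and $m=\lceil n/\lambda\rceil$. If $\LPN$ cannot be solved in polynomial time, then the supremum of the normalized rates achievable by efficient schemes is $(1-\lambda\tau)(1-\tau)$ for the AMC and $(1-\lambda)(1-\tau)$ for the AMMC.
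\end{proposition}
\begin{IEEEproof}
These two values are the limits of the normalized capacities when $Z$ is uniform on $\calT_{t\times m}$ \cite[Prop.~4 and Cor.~10]{SKK}. Suppose that an efficient scheme has a higher limiting rate and vanishing error probability, and simulate it as in Section~\ref{sec:converse}. With the ideal oracle, all the matrices $W$ have full rank except with probability $\ell q^{t-m}=o(1)$, and the channel is then that of \cite{SKK}. Each use of it conveys at most its capacity, even with feedback. By Fano's inequality, the probability of correct decoding is bounded away from $1$. Proposition~\ref{prop:oracle} now solves $\LPN$ in polynomial time, a contradiction.

For achievability, we may assume that $\tau<1$. Use the error trapping schemes of \cite[Secs.~IV-B and V-B]{SKK}, which have rates $(n-v)(m-v)$ and $(n-v)(m-n)$, with $v=t+\lceil\epsilon n\rceil$. They succeed whenever the first $v$ rows of $A^{-1}D$ and the first $v$ columns of $Z$ both have rank $t$. The first condition fails with probability at most $tq^{t-v-1}$, as shown there. A vector of law $\chi^{1\times v}$ lies in a given subspace of dimension $i$ with probability at most $\beta^{v-i}$, because on that subspace some $i$ coordinates determine the others. The second condition therefore fails with probability at most $t\beta^{v-t+1}$. Both probabilities vanish, and $\epsilon$ is arbitrarily small.
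\end{IEEEproof}

There is a gap to capacity in this regime too. Put $W=A^{-1}DZ$, which is independent of $A$ and has entropy at most $nt+tmh$. For a uniform input, the inequality $I(X;Y)\ge I(X+W;Y)-H(W)$ shows that the normalized capacity is asymptotically at least $1-\lambda\tau-\tau h$ for the AMC and $1-\lambda-\lambda\tau-\tau h$ for the AMMC. Both exceed the values in Proposition~\ref{prop:rank} when $2\lambda<1-h$.

\subsection{Error Transfer Matrix Known at the Receiver}

If the receiver is given $D$, then it can compute a matrix $P$ satisfying (\ref{eq:separated}) directly, and Step 1 of the decoder is unnecessary. The rate $1-\tau h$ is then approached efficiently without any assumption. Thus, if $\LPN$ has no polynomial-time algorithm, these $nt$ symbols of side information increase the amount of data that can be conveyed efficiently by about $(1-h)tm$ symbols per channel use.

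\subsection{Error Packets of Bounded Weight}

Fix $p>0$. Suppose that an efficient scheme with $m\ge n$ and $\kappa>\ell(n-t)m$ succeeds with probability at least $3/4$ for every fixed choice of error matrices whose rows have weight at most $pm$, the transfer matrices being random as before. Let $\chi$ be a $q$-ary symmetric law with a positive rational error probability below $\min\{p,1-1/q\}$. With probability $1-o(1)$, all $\ell t$ error packets drawn from $\chi$ obey the weight bound. The scheme therefore gains a symbol for this law, and it yields a polynomial-time algorithm for $\LPN$. This argument does not cover schemes designed only for error packets that are uniform on a Hamming ball.

\section{Conclusions}
\label{sec:conclusion}

For matrix channels with independent symbol errors of a fixed nonuniform, full-support law, and with polynomially long packets, the largest rate achievable in polynomial time takes one of two values. It is the Shannon capacity if LPN with the same noise law is easy, and it is the rate of error trapping otherwise. In both cases, one-shot codes suffice. The low weight of the errors can be fully exploited in time polynomial in $m$ for up to order $\log m\log\log m$ error packets, and going beyond this order would require a faster algorithm for LPN than that of \cite{BKW}.

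Our methods leave the following questions open.
\begin{itemize}
  \item When $m$ is proportional to $n$, we have shown only that hardness of LPN makes error trapping optimal. An equivalence in this regime would seem to require a version of Theorem~\ref{thm:separation} that preserves the number of samples up to a constant factor.
  \item The proof of Lemma~\ref{lem:correlation} uses the fact that all error packets have the same law. Does an equivalence hold for links with unequal and unknown noise levels?
  \item When $t>n$, the receiver observes fewer mixtures than there are sources. We do not know whether an algorithm for LPN would suffice for efficient communication at a positive rate in this case.
\end{itemize}

\end{document}
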